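# Exact Minimax Regret Rates for Combinatorial Bandits with Ranking Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a combinatorial bandit with *ranking feedback*, a learner repeatedly offers $k$ of $n$ arms and sees the first $m$ positions of a Plackett–Luce ranking of its offer. The best known worst-case bounds on the *top-$k$ regret* differ by logarithmic factors and by a burn-in term that can be cubic in $n$. We close both gaps. For all $2\le k<n$, $1\le m\le k$ and $T\ge1$, the minimax regret is, up to absolute constants,
$$\frac{n-k}{n}\min\left\{T,\ \sqrt{\frac{nT}{m}\ln\frac{en}{n-k}}\right\}.$$
Both the upper and the lower bound improve on the known ones. The algorithm does not know $T$, and it also satisfies a logarithmic instance-dependent bound with no burn-in term. The results extend to multinomial logit bandits with the top-$k$ objective, uniformly over no-choice parameters in $(0,1]$.

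## 1 Introduction

Systems that learn from people often receive orderings instead of scores. *Combinatorial multi-armed bandits with ranking feedback* (CMABs-R; Saha and Gopalan, 2019b) are a basic model of this interaction. Each of $n$ options has an unknown Plackett–Luce (PL) parameter. The learner offers $k$ options per round, sees a top-$m$ ranking of them, and competes with the $k$ options that have the largest parameters.

Saha and Gopalan (2019b) obtained instance-dependent logarithmic regret for $m=k$. Migali, Genalti, Metelli and Mussi (2026) proved the first sublinear worst-case bound, for every $m\le k$, and a lower bound that matches it up to logarithmic factors at long horizons. To our knowledge, these are the best available guarantees. Table 1 compares them with ours.

**Table 1:** Bounds on the top-$k$ regret, up to absolute constants. Here $d=n-k$, $L=\ln(en/d)$, and $\mathcal H$ is the sum of the inverse gaps of the suboptimal arms.

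| | Migali et al. (2026) | This work |
|---|---|---|
| Worst-case lower bound | $d\sqrt{\frac{T}{nm}}$ | $\min\left\{\frac{dT}{n},\,d\sqrt{\frac{TL}{nm}}\right\}$ |
| Worst-case upper bound | $d\sqrt{\frac{T\ln(nT)\ln(ek/m)}{nm}}+\frac{knd}{m}\ln(nT)$ | $\min\left\{\frac{dT}{n},\,d\sqrt{\frac{TL}{nm}}\right\}$ |
| Instance-dependent upper bound | $\frac{\mathcal H\ln(ek/m)+knd}{m}\ln T$ | $\frac{\mathcal H}{m}\ln(nT)$ |
| Horizon | $T\ge n$, known | $T\ge1$, unknown |

The earlier worst-case upper bound improves on the trivial bound $O(dT/n)$ only after about $kn^2/m$ rounds. Its ratio to the lower bound also diverges as $T$ grows.

> **Research Question:** What is the minimax top-$k$ regret **up to absolute constants**, at **every** horizon, and can it be attained together with an instance-dependent bound free of burn-in?

**Original Contribution.**

- Section 3 strengthens the worst-case lower bound by a factor $\sqrt L$ and extends it to all horizons (Theorem 1).
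- Section 4 presents Top-$k$-RAP, an anytime algorithm that matches this bound. Its instance-dependent guarantee has neither the term $knd$ nor the factor $\ln(ek/m)$ (Theorem 3). The main new tool is a reduction from ranking feedback to semi-bandit feedback that loses only a constant factor.
- Section 5 deduces the minimax rate for multinomial logit (MNL) bandits with the top-$k$ objective (Corollary 4).

Appendix A discusses related works and the ideas we borrow. Appendices B–E contain the proofs.

## 2 Setting

Fix $2\le k<n$ and $1\le m\le k$, and write $[n]=\{1,\dots,n\}$. An instance is a vector $\theta\in(0,1]^n$ with maximum $1$ whose $k$ largest entries strictly exceed the others. Let $\mathcal E$ be the set of instances. We also allow a no-choice item $0$ with parameter $\theta_0\in[0,1]$.

In round $t$, the learner plays a set $S_t\subseteq[n]$ of size $k$. Each item $i\in S_t\cup\{0\}$ draws an independent exponential clock of rate $\theta_i$, where a clock of rate zero never rings. The learner sees the ordered *list* of the first $m$ items to ring. Equivalently, the list is sampled without replacement with probabilities proportional to the parameters. The case $\theta_0=0$ is the CMAB-R model.

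**Learning Problem.** Let $S^*$ be the set of the $k$ best arms, and let $\theta(S)=\sum_{i\in S}\theta_i$. The expected top-$k$ regret of a randomized policy $\pi$ is
$$\mathrm{Reg}_{\pi,\theta}(T)=\frac1k\,\mathbb E\sum_{t=1}^T\big(\theta(S^*)-\theta(S_t)\big).$$
When analyzing a fixed instance, we label the arms so that $\theta_1\ge\dots\ge\theta_n$, and we set
$$\Delta_j=\theta_k-\theta_j,\qquad \mathcal H=\sum_{j>k}\frac1{\Delta_j},\qquad \bar\theta=\frac{\theta(S^*)}k.$$
Throughout,
$$d=n-k,\qquad \kappa=\min\{k,d\},\qquad L=\ln\frac{en}{d},\qquad \mathcal R(T)=\frac dn\min\left\{T,\sqrt{\frac{nTL}{m}}\right\}.$$
Considering $d\ge k$ and $d<k$ separately gives
$$d/n\le\kappa/k\le2d/n.\tag{1}$$
The symbols $O(\cdot)$, $\Theta(\cdot)$ and $\lesssim$ hide absolute constants only.

## 3 Top-$k$ Regret Lower Bounds

**Theorem 1 (Worst-Case Lower Bound).** *For every $\theta_0\in[0,1]$, policy $\pi$ and horizon $T\ge1$,*
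$$\sup_{\theta\in\mathcal E}\mathrm{Reg}_{\pi,\theta}(T)\ge\mathcal R(T)/64.$$

*Proof Sketch.* Give parameter $1$ to a uniformly random $k$-set and $1-\varepsilon$ to the other arms. One play of an arm reveals $O(m\varepsilon^2/k)$ information about it. If $k<16d$, then $L$ is bounded and Pinsker's inequality suffices. If $k\ge16d$, the suboptimal arms are rare. Leaving one out with constant probability then requires information of order $\ln(k/d)$, which produces the factor $L$. Appendix B gives the full proof. □

For $k=n-1$ and large $T$, the bound has order $\sqrt{T\ln n/(nm)}$, exceeding the previous one by a factor $\sqrt{\ln n}$. To calibrate our instance-dependent guarantee, we also record what the argument of Lai and Robbins (1985) yields here.

**Proposition 2 (Instance-Dependent Lower Bound).** *Fix $\theta_0\in[0,1]$. Suppose that $\pi$ has regret $o(T^a)$ on every instance, for every $a>0$. If $\theta_n\ge1/2$ and $\theta_{k-1}>\theta_k$, then*
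$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_{\pi,\theta}(T)}{\ln T}\ge\frac{\mathcal H}{16m}.$$

## 4 The Top-$k$-RAP Algorithm

**Algorithmic Rationale.** Top-$k$-RAP (Races against Anchored Pivots) simulates a semi-bandit learner. Suppose that a set is repeated until one of its arms, the *pivot* $p$, is listed. Then $p$ appears before any other given arm $i$ of the set with probability $\theta_p/(\theta_i+\theta_p)$, whatever the rest of the set is. Such a *race* gives every arm a loss whose mean decreases in its parameter. Three difficulties remain.

1. *Inserting the pivot.* The semi-bandit learner requests a random set with marginals $x$. The pivot is drawn independently, so it may have to displace a good arm. We draw a candidate pivot in proportion to its **odds**:
$$q_i(x)=\frac{x_i}{(1-x_i)\Sigma(x)},\qquad \Sigma(x)=\sum_{j=1}^n\frac{x_j}{1-x_j}.\tag{2}$$
Arm $i$ is then inserted with probability at most $x_i$ and displaced with probability at most $1-x_i$. The expected cost of the insertion is therefore at most the regret of $x$ itself.

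2. *Avoiding weak pivots.* A race is short and informative if $\theta_p\gtrsim\bar\theta$. We find an *anchor* arm with this property and substitute it for candidates that are clearly worse. We will show that the cost of these substitutions is also proportional to the regret of $x$. Test results expire after a bounded number of uses, which keeps a factor $\ln n$ out of the worst-case bound.

3. *Obtaining both guarantees.* The marginals come from follow-the-regularized-leader (FTRL) with the link function
$$\Phi(u)=\begin{cases}\frac12(1-u)^{-2},&u\le0,\\[2pt] 1-\frac12e^{1-(1+u)^2},&u\ge0.\end{cases}$$
The polynomial tail handles arms that are rarely played. The Gaussian tail handles arms that are rarely omitted.

The algorithm proceeds in *stages*, each made of *blocks*. Blocks are numbered $s=1,2,\dots$ across stages, and each supplies a loss estimate $\hat\ell_s$. With $G_s=\sum_{s'\le s}\hat\ell_{s'}$ and $\beta_s=\sqrt{s+L}$, set
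$$x_{s,i}=\Phi\big((\lambda_s-G_{s-1,i})/\beta_s\big),\tag{3}$$
where $\lambda_s$ is the unique number for which $\sum_ix_{s,i}=k$.

The subroutines are specified in Appendix C. TEST and SWEEP return *verdicts*, where $i\rhd j$ means that $i$ was judged much better than $j$.

> **Algorithm 1: Top-$k$-RAP.** Let $g=\lceil n/k\rceil$. Let $\rho_0$ be the least power of two that is at least $n/d$, and set $\rho_{r+1}=\rho_r^2$ and $M_r=4\log_2\rho_r$. Call stage $r$ *early* if $\rho_r\le\kappa$.
>
> For each stage $r=0,1,\dots$:
>
> 1. Set $A\leftarrow$ ANCHOR$(M_r)$. Run SWEEP$([n],A,M_r)$ and store the verdict on $(A,c)$ for each $c\ne A$.
> 2. For each of the next $g\rho_r$ blocks $s$:
>    - Compute $x_s$ by (3).
>    - Independently draw a candidate $c\sim q(x_s)$ and a $k$-set $S$ with marginals $x_s$.
>    - Set $p\leftarrow A$ if the stage is early or $A\rhd c$. Otherwise set $p\leftarrow c$.
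>    - Obtain $(Z_i)_{i\in S}\leftarrow$ RACE$(S,p,M_r)$. Set $\hat\ell_{s,i}=Z_i/x_{s,i}$ for $i\in S$, and $\hat\ell_{s,i}=0$ otherwise.
>    - If $c\ne A$ and $c$ has been drawn $\rho_r$ times since its verdict was stored, renew that verdict with TEST$(\{A,c\},M_r)$.

**Top-$k$ Regret Upper Bound.** The algorithm takes only $n$, $k$ and $m$ as input. Our main result is proved in Appendix D.

**Theorem 3 (Upper Bounds).** *There is an absolute constant $C$ such that, for every $\theta\in\mathcal E$, $\theta_0\in[0,1]$ and $T\ge1$,*
$$\mathrm{Reg}_{\text{Top-}k\text{-RAP},\theta}(T)\le C\min\left\{\mathcal R(T),\ \frac{\ln(nT)}{m}\sum_{j>k}\frac1{\Delta_j}\right\}.$$

By Theorems 1 and 3, the minimax regret is $\Theta(\mathcal R(T))$. For $k\le n/2$, this is $\Theta(\min\{T,\sqrt{nT/m}\})$, with no logarithmic factor. In general, the worst-case regret stops being linear after $\Theta(nL/m)$ rounds. On the instances of Proposition 2, the second bound is asymptotically optimal up to an absolute constant.

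## 5 Consequences for Multinomial Logit Bandits

Taking $m=1$ and $\theta_0>0$ gives the MNL bandit with the top-$k$ objective (Saha and Gaillard, 2025). Theorems 1 and 3 apply directly.

**Corollary 4.** *For every fixed $\theta_0\in(0,1]$, the minimax top-$k$ regret of the MNL bandit is $\Theta\big(\frac dn\min\{T,\sqrt{nTL}\}\big)$. Top-$k$-RAP attains this rate, together with regret $O(\mathcal H\ln(nT))$, without knowing $\theta_0$ or $T$.*

Compared with Migali et al. (2026, Theorem 3), this removes the burn-in term from both bounds and the factor $\ln k$ from the instance-dependent bound. In the worst-case bound, it replaces $\sqrt{\ln(nT)\ln k}$ by the necessary factor $\sqrt L$.

## 6 Conclusions

We determined the minimax top-$k$ regret under ranking feedback up to absolute constants, for all problem sizes and horizons. Our constants are large and unoptimized, and we make no claim about practical performance. We also leave open the optimal instance-dependent coefficient when the PL parameters span several orders of magnitude.

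## References

S. Agrawal, V. Avadhanula, V. Goyal, and A. Zeevi. MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research*, 2019.

N. Ailon, Z. Karnin, and T. Joachims. Reducing dueling bandits to cardinal bandits. *ICML*, 2014.

J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.

P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 2010.

N. Cesa-Bianchi and M. Papini. $m$-set adversarial bandits with winner feedback. arXiv:2610.10128, 2026.

X. Chen and Y. Wang. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters*, 2018.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

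M. Falahatgar, Y. Hao, A. Orlitsky, V. Pichapati, and V. Ravindrakumar. Maxing and ranking with few assumptions. *NeurIPS*, 2017.

W. M. Koolen, M. K. Warmuth, and J. Kivinen. Hedging structured concepts. *COLT*, 2010.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949.

C. Migali, G. Genalti, A. M. Metelli, and M. Mussi. Worst-case regret bounds for combinatorial bandits with ranking feedback. *NeurIPS*, 2026.

J. Negrea, B. Bilodeau, N. Campolongo, F. Orabona, and D. M. Roy. Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. *NeurIPS*, 2021.

A. Saha and P. Gaillard. Versatile dueling bandits: Best-of-both-world analyses for online learning from preferences. arXiv:2202.06694, 2022.

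A. Saha and P. Gaillard. Finally rank-breaking conquers MNL bandits: Optimal and efficient algorithms for MNL assortment. *ICLR*, 2025.

A. Saha and A. Gopalan. Active ranking with subset-wise preferences. *AISTATS*, 2019a.

A. Saha and A. Gopalan. Combinatorial bandits with relative feedback. *NeurIPS*, 2019b.

J. Zimmert, H. Luo, and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. *ICML*, 2019.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## A Related Works

**Ranking Feedback and MNL Bandits.** The closest work is Migali et al. (2026), whose algorithm accepts and rejects arms using confidence bounds against pivots. Our Lemmas 5 and 6 are versions of their Lemmas 4 and 5 that allow a no-choice item. Repeating an offer until a reference item appears comes from Agrawal et al. (2019), and Saha and Gopalan (2019a) use an ordinary arm as the reference. Cesa-Bianchi and Papini (2026) simulate semi-bandit feedback from winners in an adversarial model. Their learner also observes the total reward of the set, which is unavailable here.

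**Dueling Bandits and Selection.** Drawing an opponent from a bandit learner's own distribution appears in Ailon et al. (2014), Zimmert and Seldin (2021), and Saha and Gaillard (2022). There an arm may face itself, so no arm has to be displaced. Our anchor routine uses pruning in the style of Even-Dar et al. (2006) and Falahatgar et al. (2017), but aims only for the level $\bar\theta$ rather than the maximum. The squaring schedule is standard (see, e.g., Auer and Ortner, 2010).

**Semi-Bandits.** Defining FTRL through a link function follows Audibert et al. (2014). Our FTRL and self-bounding arguments follow Zimmert et al. (2019), who combine Tsallis entropy near $0$ with Shannon entropy near $1$. Their bound has an additive term $\mathcal H\ln^2n$. We avoid it by replacing the Shannon part with a root-logarithmic regularizer of the kind introduced by Negrea et al. (2021). The factor $\sqrt L$ is known from adversarial semi-bandits and their full-information counterpart (Zimmert et al., 2019; Koolen et al., 2010). The averaging in the first case of our lower bound follows Chen and Wang (2018).

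## B Analysis for the Lower Bounds

Fix $\pi$, $T$ and $\theta_0$. Let $\mathbb P_\theta$ be the law of the history, and let $N_i$ be the number of rounds in which arm $i$ is played.

**Lemma 5 (Divergence).** *If $\theta,\theta'\in[1/2,1]^n$ differ only in coordinate $i$, by $\varepsilon$, then*
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le16\frac mk\varepsilon^2\,\mathbb E_\theta N_i.$$

*Proof.* By the chain rule, it suffices to treat one play of a set containing $i$. Let $X_i$ be the clock of $i$, and let $\zeta\in(0,\infty]$ be the $m$-th smallest of the other clocks. The list is a function of the other clocks and $\min\{X_i,\zeta\}$. Given the other clocks, the log-likelihood ratio of this minimum is
$$\mathbb I[X_i<\zeta]\ln(\theta_i/\theta_i')-(\theta_i-\theta_i')\min\{X_i,\zeta\}.$$
Since $\mathbb E_\theta\min\{X_i,\zeta\}=\mathbb P_\theta[X_i<\zeta]/\theta_i$, data processing bounds the divergence of the list by
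$$\mathbb P_\theta[i\text{ is listed}]\left(\ln\frac{\theta_i}{\theta_i'}+\frac{\theta_i'}{\theta_i}-1\right).$$
Using $\ln z\le z-1$, the bracket is at most $\varepsilon^2/(\theta_i\theta_i')\le4\varepsilon^2$. The probability is at most $4m/k$. This is trivial if $m>k/2$. Otherwise, each of the $m$ draws is made from a remaining weight of at least $k/4$. □

**Proof of Theorem 1.** Let $\varepsilon=\min\{\frac12,\frac1{32}\sqrt{nL/(mT)}\}$. For $I\subseteq[n]$, let $\mathbb P_I$ correspond to parameter $1$ on $I$ and $1-\varepsilon$ elsewhere. If $|I|=k$, this is an instance in $\mathcal E$.

Let $e_t$ be the mean of $|S_t\setminus I|$ when $I$ is a uniform $k$-set and the history has law $\mathbb P_I$. The average regret is $(\varepsilon/k)\sum_te_t$. We show that
$$e_t\ge kd/(2n)\qquad\text{for all }t\le T.\tag{4}$$
This gives average regret at least $\varepsilon dT/(2n)\ge\mathcal R(T)/64$.

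*Case 1: $k<16d$.* Here $L<4$, so $\varepsilon^2\le n/(256mT)$. Draw a uniform $(k-1)$-set $J$ and a uniform ordered pair of distinct arms $i,j\notin J$. For fixed $J$, the average of $\mathbb E_JN_i$ over $i$ is at most $T\min\{1,k/(d+1)\}\le2kT/n$.

By Lemma 5, the average of $\mathrm{KL}(\mathbb P_J\|\mathbb P_{J\cup\{i\}})$ is at most $1/8$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/4$. The same holds with $j$ in place of $i$. Hence
$$\left(1-\frac{e_t}k\right)-\frac{e_t}d=\mathbb E\Big[\mathbb P_{J\cup\{i\}}[i\in S_t]-\mathbb P_{J\cup\{j\}}[i\in S_t]\Big]\le\frac12,$$
which is (4).

*Case 2: $k\ge16d$.* Draw a uniform $(k+1)$-set $K$ and a uniform $i\in K$. Put
$$\alpha=\mathbb E\,\mathbb P_{K\setminus\{i\}}[i\notin S_t]=1-\frac{e_t}d,\qquad \alpha'=\mathbb E\,\mathbb P_K[i\notin S_t]\le\frac d{k+1}.$$
The binary divergence satisfies $\mathrm{kl}(\alpha,\alpha')\ge\alpha\ln(1/\alpha')-\ln2$. Convexity, data processing and Lemma 5 therefore give
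$$\alpha\ln\frac kd-\ln2\le16\frac mk\varepsilon^2T\le\frac{nL}{64k}\le\frac14\ln\frac kd.$$
The last step uses $n\le2k$ and $L\le2\ln(k/d)$. Since $\ln2\le\frac14\ln(k/d)$, we obtain $\alpha\le1/2$. Thus $e_t\ge d/2$, which implies (4). □

**Proof of Proposition 2.** Fix $j>k$ and $0<\gamma<\theta_{k-1}-\theta_k$. Obtain $\theta'\in\mathcal E$ by raising $\theta_j$ to $\theta_k+\gamma$. Playing $j$ costs at least $\Delta_j/k$ under $\theta$, and omitting it costs at least $\gamma/k$ under $\theta'$. By Markov's inequality,
$$\mathbb P_\theta[N_j>T/2]+\mathbb P_{\theta'}[N_j\le T/2]=o(T^{a-1})\qquad\text{for all }a>0.$$
The left side is at least $\frac12\exp(-\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'}))$ by the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2). Lemma 5 then gives
$$\liminf_{T\to\infty}\frac{\mathbb E_\theta N_j}{\ln T}\ge\frac{k}{16m(\Delta_j+\gamma)^2}.$$
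Let $\gamma\to0$ and use $\mathrm{Reg}_{\pi,\theta}(T)\ge\sum_{j>k}\Delta_j\mathbb E_\theta N_j/k$. □

## C Details of Top-$k$-RAP Pseudocode

A *batch* consists of $B=\lceil k/m\rceil$ plays of the same set. Over several plays of a set, arm $i$ *beats* arm $j$ if $i$ occurs in the concatenation of the lists and $j$ does not occur before the first occurrence of $i$.

**TEST$(F,M)$**, for $|F|\le k$. Extend $F$ arbitrarily to a $k$-set and play it for $2^{17}M$ batches. Let $W_{ij}$ count the batches in which $i$ beats $j$. The verdict on $(i,j)$ is $i\rhd j$ if $W_{ij}-3W_{ji}\ge4M$, and $i\not\rhd j$ otherwise. By convention, $i\not\rhd i$.

**SWEEP$(U,w,M)$**, for $w\in U$ and $|U|\ge k$. Split $U\setminus\{w\}$ into $\lceil(|U|-1)/(k-1)\rceil\le4|U|/k$ groups of size at most $k-1$. Run TEST with parameter $M$ on each group together with $w$.

**ANCHOR$(M)$.** Start from $U=[n]$ and an arbitrary incumbent arm $v$.

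1. For $h=1,2,\dots$, as long as $|U|\ge k$:
   - Draw $w$ uniformly from $U$, run SWEEP$(U,w,M+h)$, and set $U\leftarrow\{i\in U:i\rhd w\}$.
   - Run TEST$(\{v,w\},M+h)$, and set $v\leftarrow w$ if this test gives $w\rhd v$.
2. Extend $U\cup\{v\}$ to a $k$-set $F$ and play it $16M$ times. Let $\mathcal W$ consist of $v$ and the arms of $F$ that came first in at least one of these rounds.
3. Run TEST$(F,2M+5)$. Return some $j\in\mathcal W$ for which no $i\in\mathcal W$ has $i\rhd j$ in this test. If there is none, return $v$.

The loop terminates because each iteration removes $w$ from $U$.

**RACE$(S,p,M)$.** A race on a set plays batches of that set until $p$ has been listed or $1024M$ batches have elapsed.

- If $p\in S$, run one race on $S$.
- Otherwise, draw a uniform ordered pair of distinct arms $a,b\in S$. Run one race on $(S\setminus\{a\})\cup\{p\}$ and one on $(S\setminus\{b\})\cup\{p\}$.

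For $i\in S\setminus\{p\}$, let $Z_i$ indicate that $p$ beats $i$ in the first race whose set contains $i$. Set $Z_p=1/2$.

**Sampling with marginals $x$.** Lay intervals of lengths $x_1,\dots,x_n$ consecutively on $[0,k)$. Draw $\xi$ uniformly from $[0,1)$ and select the arms whose intervals meet $\xi+\mathbb Z$ (Madow, 1949).

## D Analysis for the Upper Bounds

Let $\mathcal X=\{x\in[0,1]^n:\sum_ix_i=k\}$. We identify sets with their indicator vectors and write $x^*$ for $S^*=[k]$. For $x\in\mathcal X$, define
$$Y(x)=\sum_{j>k}x_j=\sum_{i\le k}(1-x_i)\le\kappa,$$
$$D(x)=\langle\theta,x^*-x\rangle=\sum_{i\le k}(1-x_i)(\theta_i-\theta_k)+\sum_{j>k}x_j\Delta_j.\tag{5}$$
Then $0\le D(x)\le Y(x)\le\kappa$. A batch on a set $S$ incurs regret
$$BD(S)/k\le2D(S)/m\le2\kappa/m.\tag{6}$$

### D.1 Concentrations

**Lemma 6 (Comparisons).** *Let $i\ne j$ belong to a $k$-set $S$.*

1. *Arm $i$ is absent from all lists of a batch on $S$ with probability at most $\exp(-\theta_i/(2\bar\theta))$.*
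2. *Over a fixed number of plays of $S$, arm $i$ beats $j$ with probability $f\theta_i/(\theta_i+\theta_j)$, where $f$ is the probability that at least one of the two is listed.*

*Proof.* We have $\theta(S)+\theta_0\le2k\bar\theta$, because $\theta_0\le1\le k\bar\theta$. Until $i$ is listed, each of the $mB\ge k$ draws therefore selects it with probability at least $\theta_i/(2k\bar\theta)$. This proves Part 1.

In a single round, whether at least one of $i,j$ is listed depends only on the minimum of their two clocks and on the other clocks. The arm attaining that minimum is independent of these variables, and it is $i$ with probability $\theta_i/(\theta_i+\theta_j)$. Part 2 follows by applying this to the first round in which one of them is listed. □

Call arm $i$ *heavy* if $\theta_i\ge\bar\theta/128$. A verdict on $(i,j)$ is *wrong* in the following two situations, and *right* otherwise:

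- $i\rhd j$, although $\theta_i<2\theta_j$;
- $i\not\rhd j$, although $i$ is heavy and $\theta_i\ge4\theta_j$.

**Lemma 7 (Verdicts).** *Conditionally on the history before the call, each verdict of TEST$(F,M)$ is wrong with probability at most $2^{-M}$.*

*Proof.* Let $\mu=\theta_i/(\theta_i+\theta_j)$. By Lemma 6, $W_{ij}-3W_{ji}$ is a sum of $2^{17}M$ independent copies of a variable $\xi$. This variable equals $1$, $-3$ and $0$ with probabilities $f\mu$, $f(1-\mu)$ and $1-f$.

If $\theta_i<2\theta_j$, then $\mathbb E\,1.2^{\xi}\le1$, since $\frac23\cdot1.2+\frac13\cdot1.2^{-3}<1$. Markov's inequality gives $\mathbb P[i\rhd j]\le1.2^{-4M}\le2^{-M}$.

If $i$ is heavy and $\theta_i\ge4\theta_j$, then $f\ge1-e^{-1/256}\ge1/257$, and
$$\mathbb E\,1.1^{-\xi}\le1-f+f\left(\tfrac45\cdot1.1^{-1}+\tfrac15\cdot1.1^3\right)\le1-\frac f{200}\le\exp(-2^{-16}).$$
Hence $\mathbb P[i\not\rhd j]\le1.1^{4M}e^{-2M}\le2^{-M}$. □

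### D.2 Correctness

**Lemma 8 (Anchor).** *For every integer $M\ge1$, ANCHOR$(M)$ uses $O(BMn/k)$ rounds in expectation. It returns a heavy arm with probability at least $1-5\cdot2^{-M}$.*

*Proof. Cost.* For uniform $w\in U$, the expected number of arms of $U$ with parameter at least $2\theta_w$ is at most $|U|/2$. By Lemma 7, each other arm survives iteration $h$ with probability at most $2^{-M-h}\le1/4$. So each iteration multiplies the expected size of $U$ by at most $3/4$.

An iteration runs at most $5|U|/k$ tests. The expected number of batches in Step 1 is thus
$$\lesssim\sum_{h\ge1}(M+h)(3/4)^{h-1}\,n/k\lesssim Mn/k.$$
Steps 2 and 3 use $O(BM)$ rounds.

*Quality.* Let $H=\{i\le k:\theta_i\ge\bar\theta/2\}$, so that $\theta(H)\ge k\bar\theta/2$. Call $i\in H$ *unlucky* if some sweep gives a wrong verdict on $(i,w)$. This has probability at most $\sum_h2^{-M-h}=2^{-M}$. By Markov's inequality and a union bound, both of the following hold with probability at least $1-3\cdot2^{-M}$:

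- The unlucky arms have total weight at most $\theta(H)/2$.
- All verdicts on $(w,v)$ used to update the incumbent are right. In particular, $\theta_v$ never decreases.

On this event, we distinguish two cases.

If some drawn arm $w$ has $\theta_w\ge\bar\theta/8$, then $\theta_v\ge\theta_w/4\ge\bar\theta/32$ from the end of that iteration onward.

Otherwise, every arm of $H$ that is not unlucky survives all sweeps, so $\theta(F)\ge k\bar\theta/4$. The arms of $F$ with parameter at least $\bar\theta/8$ then have total weight at least $k\bar\theta/8$. In each round of Step 2, one of them comes first with probability at least $1/16$. So $\mathcal W$ contains one of them, except with probability $e^{-M}\le2^{-M}$.

In both cases, a best arm $i^\circ$ of $\mathcal W$ has $\theta_{i^\circ}\ge\bar\theta/32$. In Step 3, at most $32M$ verdicts involve $i^\circ$ and another member of $\mathcal W$. They are all right, except with probability $32M\cdot2^{-2M-5}\le2^{-M}$. In that case $i^\circ$ is eligible to be returned, and every eligible $j$ has $\theta_j>\theta_{i^\circ}/4\ge\bar\theta/128$. □

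Call a block *bad* if either of the following holds, and *good* otherwise:

- the anchor $A$ is not heavy;
- the stage is not early, $c\ne A$, and the stored verdict on $(A,c)$ is wrong.

Let $\mathcal F_s$ be the history at the start of block $s$. Whether the block is good is determined by $\mathcal F_s$ and $c$. In a good block, either $p=A$ or $\theta_p>\theta_A/4$, so
$$\theta_p\ge\bar\theta/512.\tag{7}$$

**Lemma 9 (Exceptional Blocks).** *The early stages contain at most $8d$ blocks in total. The expected number of bad blocks in stage $r$ is at most $22d/(\kappa\rho_r)$.*

*Proof.* By (1) and $g\le2n/k$, we have $g\kappa\le4d$. Since $\rho_{r+1}\ge2\rho_r$, the early stages contain at most $2g\kappa\le8d$ blocks.

Write $\rho=\rho_r$, so that $2^{-M_r}=\rho^{-4}$. Failure of the anchor accounts for at most $5\rho^{-4}g\rho\le20d/(\kappa\rho)$ bad blocks in expectation.

A stage renews verdicts at most $g$ times, so it stores at most $n+g\le2n$ verdicts. Each is wrong with probability at most $\rho^{-4}$ and is consulted in at most $\rho$ blocks. Verdicts matter only if $\rho>\kappa$. In that case $n\kappa\le d\rho^2$, because $\rho\ge n/d$. Wrong verdicts therefore account for at most $2n\rho^{-3}\le2d/(\kappa\rho)$ bad blocks in expectation. □

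### D.3 Upper Bound to the Regret of a Block

The next two lemmas form the reduction. The first bounds the cost of a block by $D(x_s)$. The second bounds $D(x_s)$ by the regret of the semi-bandit learner.

**Lemma 10 (Cost of the Races).** *Let $R_s$ be the regret incurred by the races of block $s$. Then*
$$\mathbb E\big[R_s\,\mathbb I[s\text{ is good}]\mid\mathcal F_s\big]\lesssim\frac{D(x_s)+\mathbb I[\text{the stage is early}]}{m}.$$

*Proof.* Condition on $\mathcal F_s$ and write $x=x_s$. By (7) and Lemma 6, a race in a good block lasts at most $(1-e^{-1/1024})^{-1}\le1025$ batches in expectation, whichever set it uses.

We have $\mathbb ED(S)=D(x)$, and replacing $a$ by $p$ changes $D$ by $\theta_a-\theta_p$. Given $(S,p)$, the arms $a$ and $b$ have the same law. By (6), the quantity to bound is therefore at most $4100(D(x)+\Xi)/m$, where
$$\Xi=\mathbb E\big[\mathbb I[s\text{ is good},\ p\notin S]\,(\theta_a-\theta_p)_+\big].$$
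In an early stage we use $\Xi\le1$. For the other stages, we show that $\Xi\le257D(x)$.

Since $k\ge2$, every arm $i$ satisfies
$$\Sigma(x)\ge\frac{x_i}{1-x_i}+(k-x_i)\ge\frac1{1-x_i}.$$
Together with (2) and the independence of $c$ and $S$, this gives
$$q_i\le x_i,\qquad \mathbb P[c\notin S]=\sum_jq_j(1-x_j)=\frac k{\Sigma(x)}\le k(1-x_i)\qquad\text{for every }i.\tag{8}$$

*Blocks with $p=c$.* Use $(\theta_a-\theta_c)_+\le(\theta_k-\theta_c)_++(\theta_a-\theta_k)_+$. As $a$ is uniform in $S$, the contribution to $\Xi$ is at most
$$\sum_{j>k}q_j\Delta_j+\frac{\mathbb P[c\notin S]}k\sum_{i\le k}(\theta_i-\theta_k)\le D(x),$$
by (5) and (8).

*Blocks with $p=A\ne c$.* Here $A\rhd c$. In a good block, $A$ is heavy and $\theta_A\ge2\theta_c$. The conditional mean of $\theta_a$ is thus
$$\theta(S)/k\le\bar\theta\le128\theta_A\le256(\theta_A-\theta_c).$$
The contribution to $\Xi$ is at most
$$256(1-x_A)\sum_jq_j(\theta_A-\theta_j)_+\le256\Big[(1-x_A)(\theta_A-\theta_k)_++\sum_{j>k}q_j\Delta_j\Big]\le256D(x),$$
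again by (5) and (8). □

**Lemma 11 (Simulated Losses).** *For every $N\ge1$,*
$$\sum_{s\le N}\mathbb ED(x_s)\le1026\Big(\mathbb E\sum_{s\le N}\langle x_s-x^*,\hat\ell_s\rangle+48d\Big).$$

*Proof.* Consider a block $s$ of stage $r$. Write $x=x_s$, $\bar\ell=\mathbb E[\hat\ell_s\mid\mathcal F_s,c]$ and $\ell_i=\theta_p/(\theta_i+\theta_p)$. Given $\mathcal F_s$ and $c$, the set $S$ still has marginals $x$. So $\bar\ell_i$ is the conditional mean of $Z_i$ given $i\in S$, and it lies in $[0,1]$.

Suppose the block is good. Prolonging a race to its full $1024M_r$ batches would not change any $Z_i$. Lemma 6 and (7) therefore give
$$0\le\ell_i-\bar\ell_i\le e^{-M_r}\le\rho_r^{-4}.$$
This also holds for $i=p$, where both terms equal $1/2$. Moreover, $\theta_i+\theta_p\le2$ and $\theta_k\le\bar\theta\le512\theta_p$, so
$$\langle x-x^*,\ell\rangle=\sum_i(x_i-x_i^*)(\ell_i-\ell_k)=\sum_i\frac{\theta_p\,|x_i-x_i^*|\,|\theta_i-\theta_k|}{(\theta_i+\theta_p)(\theta_k+\theta_p)}\ge\frac{D(x)}{1026}.$$

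In a bad block, we use $D(x)\le\kappa$ and $\langle x-x^*,\bar\ell\rangle\ge-Y(x)\ge-\kappa$. In all cases,
$$\frac{D(x)}{1026}\le\langle x-x^*,\bar\ell\rangle+\kappa\rho_r^{-4}+2\kappa\,\mathbb I[s\text{ is bad}].$$
By Lemma 9 and $g\kappa\le4d$, the last two terms have expected sum at most $48d/\rho_r$ over stage $r$. Finally, $\sum_r1/\rho_r\le1$. □

### D.4 From Block Bounds to the Entire Horizon

Let $\varphi(y)=y\sqrt{\ln(e/y)}$, with $\varphi(0)=0$. This function is increasing and concave on $[0,1]$. Define
$$\Gamma(x)=\sum_{j>k}\sqrt{x_j}+\sum_{i\le k}\varphi(1-x_i).$$
By Jensen's inequality, the second sum is at most $k\varphi(Y/k)=Y\sqrt{\ln(ek/Y)}$, where $Y=Y(x)$. Using Cauchy–Schwarz, $Y\le\kappa$ and (1), we obtain
$$\Gamma(x)\le\sqrt{d\kappa}+\kappa\sqrt L\le2\sqrt{d\kappa L}.\tag{9}$$
Alternatively, $Y\ge x_j$ and $x_j\ln(e/x_j)\le1$ for $j>k$, which gives
$$\Gamma(x)\le\sum_{j>k}\big(2\sqrt{x_j}+x_j\sqrt{\ln k}\big).\tag{10}$$
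The following lemma is proved in Appendix E.

**Lemma 12 (FTRL).** *For every $N\ge1$,*
$$\mathbb E\sum_{s\le N}\langle x_s-x^*,\hat\ell_s\rangle\lesssim dL+\sum_{s\le N}\frac{\mathbb E\Gamma(x_s)}{\sqrt s}.$$

**Proof of Theorem 3.** Put $\omega=mT/n$, $N=\lceil T/B\rceil$ and $Q=\sum_{s\le N}\mathbb ED(x_s)$. Each block lasts at least $B$ rounds, and the regret of each round is nonnegative. It therefore suffices to bound the regret up to the end of block $N$.

Let $\bar r$ be the stage containing that block. If $\bar r=0$, then $\ln\rho_{\bar r}\le L$. Otherwise, $g\rho_{\bar r-1}\le N-1\le mT/k$, so $\rho_{\bar r}\le\omega^2$. Hence
$$\sum_{r\le\bar r}M_r\le2M_{\bar r}\lesssim L+\ln(1+\omega).$$

In stage $r$, the anchor search, the sweep and the renewals use $O(BM_rn/k)$ rounds in expectation. By (1) and (6), they cost $O(M_rd/m)$. The races of a bad block cost at most $4096M_r\kappa/m$. By Lemma 9, the bad blocks of stage $r$ thus also cost $O(M_rd/m)$ in expectation.

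Adding Lemma 10, with at most $8d$ early blocks, gives
$$\mathrm{Reg}(T)\lesssim\frac{Q+d\,(L+\ln(1+\omega))}{m}.\tag{11}$$
By Lemmas 11 and 12, there is an absolute constant $C_1$ such that
$$Q\le C_1dL+C_1\sum_{s\le N}\frac{\mathbb E\Gamma(x_s)}{\sqrt s}.\tag{12}$$

*Worst-case bound.* If $\omega\le L$, then $\mathrm{Reg}(T)\le\kappa T/k\le2dT/n=2\mathcal R(T)$.

Suppose $\omega>L$. Then $N\le2mT/k$, and (1) gives $\kappa N\le4d\omega$. Equations (9) and (12) yield $Q\lesssim d\sqrt{\omega L}$. Also, $L+\ln(1+\omega)\le2\sqrt{\omega L}$. By (11),
$$\mathrm{Reg}(T)\lesssim\frac dm\sqrt{\omega L}=\mathcal R(T).$$

*Instance-dependent bound.* Write $Q=2Q-Q$. Bound $2Q$ from above by (10) and (12), and bound $Q$ from below by (5). This gives
$$Q\le2C_1dL+\sum_{j>k}\sum_{s\le N}\mathbb E\left[\left(4C_1\sqrt{\frac{x_{s,j}}s}-\frac{\Delta_jx_{s,j}}2\right)+x_{s,j}\left(2C_1\sqrt{\frac{\ln k}s}-\frac{\Delta_j}2\right)\right].$$
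The first term in the expectation is at most $8C_1^2/(s\Delta_j)$. The second is positive only when $s<16C_1^2\ln k/\Delta_j^2$, so its sum over $s$ is at most $16C_1^2\ln k/\Delta_j$. Therefore
$$Q\lesssim dL+\mathcal H\ln(ekN).$$
Substitute this into (11), and use $d\le\mathcal H$, $L\le\ln(en)$ and $\max\{N,\omega\}\le T$. We conclude that $\mathrm{Reg}(T)\lesssim\mathcal H\ln(nT)/m$. □

## E Auxiliary Results

**Proof of Lemma 12.** We use only that $0\le\hat\ell_{s,i}\le1/x_{s,i}$ and $\mathbb E[\hat\ell_{s,i}^2\mid\mathcal F_s]\le1/x_{s,i}$.

*The regularizer.* Let $\chi(z)=\int_0^z\Phi^{-1}$ on $[0,1]$. This function is convex, and its convex conjugate $\chi^*$ has derivative $\Phi$. Put
$$\Psi(x)=\sum_i\big(\chi(x_i^*)-\chi(x_i)\big).$$
For $z\in(0,1)$, the formula for $\Phi$ gives $-\Phi^{-1}(z)\le(2z)^{-1/2}$ and $\Phi^{-1}(1-z)\le\sqrt{\ln(e/z)}$. By Jensen's inequality,
$$\int_0^y\sqrt{\ln(e/z)}\,dz\le y\sqrt{1+\ln(e/y)}\le\sqrt2\,\varphi(y).$$
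Integrating the two bounds on $\Phi^{-1}$ therefore gives $\Psi\le\sqrt2\,\Gamma$ on $\mathcal X$.

*Decomposition.* Let
$$V_s(G)=\min_{x\in\mathcal X}\{\langle x,G\rangle-\beta_s\Psi(x)\},\qquad u_i=\Phi^{-1}(x_{s,i}).$$
By (3), $G_{s-1,i}=\lambda_s-\beta_su_i$. Hence $x_s$ attains $V_s(G_{s-1})$, and
$$V_s(G_{s-1})\ge V_{s-1}(G_{s-1})-(\beta_s-\beta_{s-1})\Psi(x_s).$$
Next, apply Fenchel's inequality $\chi(z)-zu\ge-\chi^*(u)$ in each coordinate. It is an equality at $(z,u)=(x_{s,i},u_i)$, so
$$V_s(G_s)-V_s(G_{s-1})\ge\beta_s\sum_i\big[\chi^*(u_i)-\chi^*(u_i-\hat\ell_{s,i}/\beta_s)\big]\ge\langle x_s,\hat\ell_s\rangle-\sum_i\sigma_{s,i}.$$
The last step is Taylor's theorem, with
$$\sigma_{s,i}=\frac{\hat\ell_{s,i}^2}{2\beta_s}\max\big\{\Phi'(u):u_i-\hat\ell_{s,i}/\beta_s\le u\le u_i\big\}.$$
We have $V_N(G_N)\le\langle x^*,G_N\rangle$ and $\beta_s-\beta_{s-1}\le1/\sqrt s$. By (9), $V_0(0)\ge-3dL$. Telescoping gives
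$$\sum_{s\le N}\langle x_s-x^*,\hat\ell_s\rangle\le3dL+\sum_{s\le N}\left(\frac{\sqrt2\,\Gamma(x_s)}{\sqrt s}+\sum_i\sigma_{s,i}\right).\tag{13}$$

*Stability.* On $(-\infty,0]$, the derivative $\Phi'(u)=(2\Phi(u))^{3/2}$ increases to $1$. On $[0,\infty)$, the derivative $\Phi'(u)=(1+u)e^{1-(1+u)^2}$ decreases from $1$.

If $x_{s,i}\le1/2$, then
$$\mathbb E[\sigma_{s,i}\mid\mathcal F_s]\le\sqrt{2x_{s,i}}/\beta_s.$$
For $i\le k$, this is at most $2\varphi(1-x_{s,i})/\beta_s$, since $\varphi(1-x_{s,i})\ge1/2$.

If $x_{s,i}>1/2$, then $\hat\ell_{s,i}\le2$, and so
$$\sigma_{s,i}\le\frac2{\beta_s}\Phi'\big((u_i-2/\beta_s)_+\big).$$
For $i>k$, this is at most $3\sqrt{x_{s,i}}/\beta_s$. For $i\le k$, put $z=1+u_i$ and $y=1-x_{s,i}=\frac12e^{1-z^2}$. When $z\le\beta_s$, the number $z'=\max\{1,z-2/\beta_s\}$ satisfies $z'\le z$ and $z'^2\ge z^2-4$. Thus
$$\Phi'\big((u_i-2/\beta_s)_+\big)=z'e^{1-z'^2}\le ze^{5-z^2}=2e^4yz\le2e^4\varphi(y).$$
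When $z>\beta_s$, monotonicity bounds the left side by its value at $z=\beta_s$, which is at most $\beta_se^{5-\beta_s^2}$. In either case,
$$\sigma_{s,i}\le4e^4\varphi(y)/\beta_s+2e^{5-s-L}.$$

Combining the cases gives
$$\sum_i\mathbb E[\sigma_{s,i}\mid\mathcal F_s]\le\frac{4e^4\,\Gamma(x_s)}{\sqrt s}+2ke^{5-s-L}.$$
Since $ke^{-L}\le d$, the last term sums over $s$ to $O(d)$. Taking expectations in (13) completes the proof. □
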